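\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fsa}{f_{\mathrm{sa}}}
\newcommand{\fff}{f_{\mathrm{ff}}}

\begin{document}

\title{Compiling Safety Filters into One Unnormalized Token\\ of a Long-Context, Continuous-Depth Transformer}
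\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barrier filters that act on the first token of a transformer certify safety only while the trajectory stays in a region of nonzero control gain. We obtain a guarantee for all prompts. The setting is the continuous-depth model with full attention and feedforward layers, with the first token exempt from normalization. Suppose the frozen attention weights satisfy a linear matrix inequality and a generic rank condition, and the context length $k$ is large. Then any Lipschitz feedback law that acts directly on every token, and depends on that token and the distribution of the context, can be reproduced to any accuracy by one prompt-independent signal of norm $O(\log k)$ in the first position. The error bound is uniform over prompts, tokens and a finite depth interval. In particular, a strict safety margin can be enforced for any continuous classifier against disturbances of any prescribed size on all tokens. The order $\log k$ is necessary. For identity values and query--key matrix $\beta I$, the token passes from asymptotically no influence to universal influence at norm $(\log k)/\beta$. The weight conditions hold for almost all grouped-query layers, and with high probability for Gaussian multi-head layers with many heads. The matrix inequality cannot be dropped. The constants are not quantified.
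\end{abstract}

\section{Introduction}

Transformers~\cite{vaswani} are usually deployed with frozen weights, so a new safety requirement has to be met at inference time. Control barrier functions have been applied for this purpose to decoding~\cite{miyaoka} and to hidden states~\cite{tran}. Treating depth as time~\cite{glpr} turns the forward pass itself into a control system.

Silvestre, Rodr\'iguez Abella and Tabuada~\cite{silvestre} proposed to keep the last token of this system safe by moving only the first. Singh, Singh, Tiwari and Fujisawa~\cite{singh} added a strict margin by means of a barrier Lyapunov function (BLF). Their certificate ends when the trajectory leaves a domain on which the control gain is nonzero. It also needs a $C^2$ classifier, a compatible initial velocity, full state feedback, and disturbances confined to the control channel. The underlying question remains: can one token make a frozen transformer safe for every prompt, and at what cost?

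Existing expressivity results do not answer it. Bhargava et al.~\cite{bhargava} bound the reachable set of one attention layer and leave the multilayer problem open. Prompting and prefix-tuning~\cite{liliang} are universal for specially constructed weights and long prefixes~\cite{wang,petrov}. Other approximation and steering theorems choose the weights or the feedforward layer~\cite{furuya,grr,adu,maranzatto}. Lie-algebraic results interpolate finitely many inputs by switching among layers~\cite{letrouit,marcotte}, or control finitely many observables locally~\cite{goncharova}.

We show that one token can do the work of a feedback controller that observes and actuates all the others. In a long context, a token of norm proportional to $\log k$ acts as a switch: it captures the attention of the queries in a half-space and is ignored by the rest. Rapid changes of this token generate every vector field on the sphere. Small, highly oscillatory deformations of the sphere then amplify the model's own attention, and this supplies the dependence on the context.

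Several tools are borrowed. We use Lie saturation~\cite{jurdjevic}, in the form developed for ensembles by Agrachev and Sarychev~\cite{sarychev}. Dorsz and Glass~\cite{dorsz} used one rapidly moving agent to imitate many in vortex dynamics. Reshaping a drift by oscillation is the principle of vibrational control~\cite{bullo}, and the dilution of a single token by softmax was observed by Hahn~\cite{hahn}.

The results concern an idealized model, with continuous depth, full attention and large $k$. Unlike in~\cite{silvestre,singh}, the first token may leave the sphere. We prove that this change is unavoidable for long contexts.

\textbf{\textit{Contributions.}}
\begin{itemize}
\item Under two finite-dimensional conditions on the weights and for large $k$, an open-loop token of norm $O(\log k)$ approximately reproduces any Lipschitz mean-field feedback law on all prompts at once (Theorem~\ref{thm:main}). To our knowledge this is the first universality theorem for the trajectories of a frozen transformer driven by one token.
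\item Under the same hypotheses we obtain a global clearance floor, for any continuous classifier and any given bound on unmatched disturbances (Corollary~\ref{cor:safe}).
\item The norm must be of order $\log k$ for any weights, and we find the exact threshold for the model with identity values and query--key matrix $\beta I$ (Theorem~\ref{thm:sharp}).
\item We verify the conditions for almost all grouped-query layers and for most Gaussian layers with many heads, and show that the matrix inequality cannot be omitted (Propositions~\ref{prop:arch} and~\ref{prop:horizon}).
\end{itemize}

\noindent\textbf{Notation.}
Let $d\ge3$ and let $\Sp$ be the unit sphere of $\R^d$. Put $\pi_y=I-yy^\top$ and $g_v(y)=\pi_yv$. The space $\cP$ of probability measures on $\Sp$ carries the $1$-Wasserstein distance. Token configurations are compared in the maximum norm over tokens. The time-one flow of a field $G$ is $e^G$, and $\sigma(s)=1/(1+e^{-s})$.

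\section{Problem Statement}

\subsection{System Description}

The ellipsoid of~\cite{silvestre,singh} becomes $\Sp$ after a linear change of coordinates. Head $\ell\in\{1,\dots,H\}$ has query--key matrix $P_\ell(t)$ and value matrix $U_\ell(t)$. For $y\in\Sp$ and $\mu\in\cP$ let
\[
Z_\ell=\int e^{\ip{P_\ell y}{x}}d\mu(x),\quad
\bar y_\ell=\frac1{Z_\ell}\int x\,e^{\ip{P_\ell y}{x}}d\mu(x).
\]
The drift is $f=\fsa+\fff$, where $\fsa(t,y,\mu)=\pi_y\sum_\ell U_\ell\bar y_\ell$ and the feedforward term $\fff(t,y)$ is any tangent field that is smooth in $y$. The weights, $\fff$ and its $y$-derivatives are continuous in $t\in[0,T]$.

The \emph{prompt} is the initial value of $\by=(y_2,\dots,y_k)\in\Sp^{k-1}$, whose empirical measure is $\mu_\by$. The control is the first token $z(t)\in\R^d$, which we prescribe directly, since its velocity input in~\cite{singh} is unconstrained. Softmax attention over all $k$ tokens gives
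\begin{equation}\label{eq:true}
\dot y_j=f(t,y_j,\mu_\by)+\pi_{y_j}\Big(\sum_\ell\theta_\ell U_\ell(z-\bar y_\ell)+\Delta_j\Big).
\end{equation}
Here $\Delta_j(t)$ is a bounded measurable disturbance, and the attention paid to the first token is
\begin{equation}\label{eq:theta}
\theta_\ell=\sigma\big(\ip{P_\ell y_j}{z}-R-\log Z_\ell\big),\quad R=\log(k-1),
\end{equation}
with $Z_\ell$ and $\bar y_\ell$ evaluated at $(t,y_j,\mu_\by)$. Note that $|\log Z_\ell|\le\|P_\ell\|$ and $|\bar y_\ell|\le1$.

\subsection{Problem Formulation}

A \emph{law} is a continuous map $\kappa:[0,T]\times\Sp\times\cP\to\R^d$ with $\kappa(t,y,\mu)\perp y$ that is Lipschitz in $(y,\mu)$ uniformly in $t$. It describes an ideal filter with direct access to every token:
\begin{equation}\label{eq:ideal}
\dot x_j=(f+\kappa)(t,x_j,\mu_\bx)+\pi_{x_j}\Delta_j,\quad \bx(0)=\by(0).
\end{equation}
The solution with $\kappa=0$ is called \emph{unfiltered}.

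\begin{problem}[Compiling a filter]
Given a law $\kappa$ and $\eta>0$, find one signal $z(\cdot)$ such that, for every prompt,
\begin{equation}\label{eq:goal}
\max_{2\le j\le k}\ \sup_{0\le t\le T}|y_j(t)-x_j(t)|\le\eta .
\end{equation}
\end{problem}

\subsection{Challenges and Research Objectives}

There are three difficulties. The vector $z$ determines both who attends to it and what they receive, so the available motions need not be reversible. A low-rank head sees only a projection of each token. Finally, $z$ knows nothing about the prompt, whereas $\kappa$ may depend on all of it. Lemmas~\ref{lem:real}, \ref{lem:token} and~\ref{lem:context} resolve these in turn.

\section{Proposed Methodology}

\subsection{Conditions on the Weights}

Both conditions are imposed at every $t\in[0,T]$. Neither involves the state, the classifier or the feedforward layer.

\begin{assumption}[Balance]\label{ass:bal}
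There are a symmetric matrix $\Sigma\succ0$ and real numbers $c_\ell$, possibly zero, with $U_\ell\Sigma P_\ell=c_\ell I$ for all $\ell$.
\end{assumption}

\begin{assumption}[Rank]\label{ass:rank}
All $P_\ell$ and $\bar U=\sum_\ell U_\ell$ are nonzero. The Lie algebra generated by the matrices $\sum_\ell U_\ell SP_\ell$, with $S$ symmetric, contains $\mathfrak{sl}(d,\R)$.
\end{assumption}

\subsection{Pulses and Programs}

For $z=R\xi$ and large $R$, the weight~\eqref{eq:theta} is close to an indicator. This motivates the fields
\begin{align*}
\Xi_{t,\xi}(y)&=\pi_y\sum_\ell\mathbf 1\{\ip{P_\ell(t)y}{\xi}>1\}\,U_\ell(t)\xi,\\
X_{t,\rho}(y)&=\int\Xi_{t,\xi}(y)\rho(\xi)\,d\xi ,
\end{align*}
where $\rho\in C_c^\infty(\R^d)$ may change sign. The field $X_{t,\rho}$ is smooth, because $q\mapsto\int_{\ip q\xi>1}\xi\rho\,d\xi$ vanishes near $q=0$ and is smooth elsewhere.

A \emph{program} is a finite list of instructions of two kinds. A \emph{pulse} at depth $t$ moves all tokens along the flow of some $X_{t,\rho}$ for one unit of auxiliary time, and does not advance the depth. A \emph{wait} follows the unfiltered dynamics over a depth interval of positive length. The \emph{duration} is the total length of the waits.

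A path starting at $\by$ \emph{$\eta$-follows} a field $G$ if it ends within $\eta$ of $e^G\by$ and stays within $\eta$ of the arc $\{e^{sG}\by:0\le s\le1\}$. A program $\eta$-follows $G$ if its path does so for every $k$ and every $\by$.

We repeatedly use the following \emph{Euler estimate}, a consequence of Gr\"onwall's inequality. Suppose a path consists of $1/\tau$ pieces. Suppose each piece stays within $r$ of its starting point $\by$ and ends within $\tau r$ of $\by+\tau G(\by)$. Then the path $C(r+\tau)$-follows $G$, where $C$ depends only on the supremum and Lipschitz constant of $G$.

\begin{lemma}[Realization]\label{lem:real}
Let Assumption~\ref{ass:bal} hold. Fix $\eta>0$, $\delta\ge0$, and a program that starts at depth $0$, has duration $T$ and ends with a wait. There are $C,N_0,k_0$ such that for each $k\ge k_0$ some signal with at most $N_0$ constant pieces and $|z|\le C\log k$ has the following property. For all prompts, all disturbances with $|\Delta_j|\le\delta$, and all $t$, the state $\by(t)$ of~\eqref{eq:true} is within $\eta$ of a point that the program visits at a depth within $\eta$ of $t$.
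\end{lemma}

\begin{proof}
\textbf{Step 1 (removing the sign).} Consider a pulse $X_{t,\rho}$. Choose an ellipsoid $E=\{\xi^\top\Sigma^{-1}\xi\le b\}$ containing the support of $\rho$. Substituting $\xi=\Sigma^{1/2}\xi'$ and using rotational symmetry shows that $\int_{E\cap\{\ip q\xi>1\}}\xi\,d\xi$ is a multiple of $\Sigma q$. Since $\pi_yU_\ell\Sigma P_\ell y=c_\ell\pi_yy=0$, we get $\int_E\Xi_{t,\xi}\,d\xi=0$. Hence, for $M>\sup|\rho|$, the positive measure $\nu=(M\mathbf 1_E+\rho)\,d\xi$ satisfies
\[
X_{t,\rho}=\int\Xi_{t,\xi}\,d\nu(\xi).
\]

\textbf{Step 2 (one pulse).} Let $1/\tau$ be a large integer. Partition $E$ into finitely many cells $E_i$ of diameter at most $\tau$, and pick $\xi_i\in E_i$. A \emph{cycle} holds $z=R\xi_i$ for depth $\tau\nu(E_i)/R$, for each $i$ in turn. Run $1/\tau$ cycles, starting within $O(1/R)$ of depth $t$. This takes depth $\nu(E)/R$, so for large $R$ the weights stay within $\tau$ of their values at $t$.

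Speeds are $O(R)$, so a token that starts a cycle at $y$ stays within $O(\tau)$ of $y$. Hence there is $C_1$ with the following property. If $\xi\in E_i$ and $|\ip{P_\ell(t)y}\xi-1|>C_1\tau$, then while $z=R\xi_i$ the argument of $\sigma$ in~\eqref{eq:theta} has the sign of $\ip{P_\ell(t)y}\xi-1$ and modulus at least $R\tau-\|P_\ell\|$. For large $R$, the weight $\theta_\ell$ is then within $\tau$ of the indicator in $\Xi_{t,\xi}(y)$.

The remaining $\xi$ form a slab. For small $\tau$ this slab meets $E$ only if $|P_\ell(t)y|\ge1/(2\max_E|\xi|)$, so its $\nu$-measure is $O(\tau)$. The terms of~\eqref{eq:true} that are not proportional to $z$ contribute $O(\tau/R)$ per cycle. Thus, for $R\ge R_0(\tau)$, a cycle displaces the token by $\tau X_{t,\rho}(y)+O(\tau^2)$, uniformly in the context. By the Euler estimate, the true path $O(\tau)$-follows $X_{t,\rho}$.

\textbf{Step 3 (assembly).} Execute the pulses in order, and deduct the depth $O(1/R)$ that they use from the next wait. During waits set $z=0$, so that $\theta_\ell=O(e^{-R})$. There are finitely many instructions, and their flows are Lipschitz uniformly in $k$ and $\Delta$. Choosing $\tau$ small and then $R$ large proves the claim. The number of pieces does not depend on $k$.
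\end{proof}

\subsection{Free Vector Fields}

We need a class of context-dependent fields that is closed under brackets. Start with the smooth functions of finitely many points of $\Sp$, and close this class under smooth composition and under integration of one of the points against $\mu$. Call the resulting functions \emph{regular}. A \emph{regular field} is a tangent field $G(y,\mu)$ with regular components, and it is \emph{tokenwise} if it does not depend on $\mu$. The drift at a fixed depth is regular.

Let $D_Gu$ be the derivative of $u$ when all points, including those distributed according to $\mu$, move with velocity $G$. Induction on the construction gives the following facts. Regular functions are continuous. If $u$ and $G$ are regular, so is $D_Gu$, and $|D_Gu|\le C_u\sup|G|$. The field $(G(y_j,\mu_\by))_j$ on $\Sp^{k-1}$ has derivatives of every order bounded in the maximum norm, uniformly in $k$. The bracket of two such fields is induced by $[G,G']=D_GG'-D_{G'}G$; compare~\cite{goncharova}.

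\begin{definition}[Free fields]
Fix $t_0\in[0,T)$ and let $\Delta=0$. A regular field $G$ is \emph{free} at $t_0$ if for all $s\in\R$ and $\eta>0$ there is $\zeta>0$ such that, from every depth in $[t_0,t_0+\zeta)$, there are programs of arbitrarily small duration that $\eta$-follow $sG$. Write $\cF$ for the free fields. Write $\cF_0$ for the tokenwise fields for which programs without waits suffice.
\end{definition}

\begin{lemma}[Saturation]\label{lem:sat}
Each of $\cF_0\subset\cF$ is a Lie algebra, contains all $X_{t_0,\rho}$, and contains every regular field that is a uniform limit of its elements.
\end{lemma}

\begin{proof}
Closure under uniform limits follows from Gr\"onwall's inequality, which needs only the Lipschitz constant of the limit. The same argument covers $X_{t_0,\rho}$, since $X_{t,\rho}\to X_{t_0,\rho}$ uniformly as $t\to t_0$. Scalar multiples are built into the definition.

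Any finite concatenation of flows of free fields can be followed to any accuracy. Indeed, these flows are Lipschitz uniformly in $k$, and the durations can be taken so small that every leg starts in its permitted interval. Uniformly in $k$ and $\by$,
\begin{align*}
e^{\tau G'}e^{\tau G}\by&=\by+\tau(G+G')(\by)+O(\tau^2),\\
e^{-sG'}e^{-sG}e^{sG'}e^{sG}\by&=\by+s^2[G,G'](\by)+O(s^3).
\end{align*}
Take $s=\sqrt\tau$, repeat $1/\tau$ times, and apply the Euler estimate.
\end{proof}

\section{Safety and Feasibility Analysis}

We first show that the free fields are dense, and then deduce the main theorem, its sharpness and the safety guarantee. In Lemmas~\ref{lem:token}--\ref{lem:context}, Assumption~\ref{ass:rank} is in force and the data are evaluated at an arbitrary $t_0\in[0,T)$.

\subsection{Tokenwise Fields}

\begin{lemma}\label{lem:token}
$\cF_0$ contains every smooth vector field on $\Sp$.
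\end{lemma}

\begin{proof}
\textbf{Step 1 (ridge fields).} For $\omega\in\R^d$ and a polynomial $a$ with $a(0)=0$, let
\begin{equation}\label{eq:ridge}
Y_{\omega,a}(y)=\pi_y\sum_\ell a(\ip{P_\ell y}\omega)\,U_\ell\omega .
\end{equation}
If $b>|\omega|\max_\ell\|P_\ell\|$, the fundamental theorem of calculus gives
\[
Y_{\omega,a}=\int_0^b s\big(a'(s)\,\Xi_{t_0,\omega/s}+a'(-s)\,\Xi_{t_0,-\omega/s}\big)ds,
\]
and the integrand is bounded. Restrict the integral to $s\ge s_0>0$ and average $\omega$ against a narrow smooth bump. The result has the form $X_{t_0,\rho}$ and is uniformly close to $Y_{\omega,a}$. Hence $Y_{\omega,a}\in\cF_0$.

\textbf{Step 2 (linear fields).} Let $L_B(y)=\pi_yBy$. Then $[L_B,L_{B'}]=L_{B'B-BB'}$ and $L_I=0$. For $a(s)=s$, the field~\eqref{eq:ridge} is $L_B$ with $B=\sum_\ell U_\ell\omega\omega^\top P_\ell$. By Assumption~\ref{ass:rank}, all $L_B$ belong to $\cF_0$. The polynomial fields in $\cF_0$ of degree at most $m$ form a finite-dimensional space that is stable under brackets with rotation fields. This space is therefore invariant under $SO(d)$.

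\textbf{Step 3 (the fields $g_v$).} Call a field \emph{even} if $Y(-y)=Y(y)$, and \emph{odd} if $Y(-y)=-Y(y)$. Choose $\omega$ with $\bar U\omega\ne0$ and all $P_\ell^\top\omega\ne0$, and take $a(s)=1-(1-s^2/b^2)^N$. Then $Y=Y_{\omega,a}$ is even. By dominated convergence its mean $\bar Y$ over $\Sp$ tends to $(1-1/d)\bar U\omega$ as $N\to\infty$. Fix $N$ with $\bar Y\neq0$. By Step 2, the Haar average
\[
F_v(y)=\int_{SO(d)}\ip v{O\bar Y}\,OY(O^{-1}y)\,dO
\]
belongs to $\cF_0$. It is even and linear in $v$, and $F_{Ov}(Oy)=OF_v(y)$. Considering the stabilizer of $y$ gives $F_v=c\,g_v$ for a constant $c$. (For $d=3$, equivariance also allows a multiple of $y\times v$, which evenness excludes.) The mean of $F_v$ is $|\bar Y|^2v/d$, so $c\ne0$ and $g_v\in\cF_0$.

\textbf{Step 4 (even fields).} For a homogeneous polynomial $\psi$ of degree $m$,
\[
[L_B,\psi g_v]=\big(D\psi\cdot By+(1-m)\ip y{By}\psi\big)g_v-\psi g_{Bv}.
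\]
For even $m$ we have $1-m\ne0$. Induction on $m$ therefore gives $\psi g_v\in\cF_0$ for every even polynomial $\psi$. Any field can be written as $Y=\sum_i\ip{e_i}Yg_{e_i}$, so uniform approximation gives all smooth even fields.

\textbf{Step 5 (odd fields).} For smooth even functions $a$ and $\psi$,
\[
[ag_v,\psi g_v]-[a\psi g_v,g_v]=2a\,(D_{g_v}\psi)\,g_v .
\]
The odd fields $(D_{g_v}\psi)g_v$ span the tangent space at each $y$: take $v\perp y$ and $\psi(x)=\ip xy\ip xv$. By compactness, finitely many of them span everywhere. The minimum-norm coefficients of a smooth odd field in this family are smooth and even, so the field lies in $\cF_0$. Every field is the sum of an even and an odd one.
\end{proof}

\subsection{Context-Dependent Fields}

Pulses do not see the context, and a short wait has little effect. The next lemma amplifies that effect while keeping the deformation of the sphere uniformly small.

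\begin{lemma}[Amplification]\label{lem:amp}
Let $p\in\Sp$, $\alpha(y)=1-\ip py^2$, and $c(\alpha)=(\cosh\alpha-1)/\alpha$ with $c(0)=0$. If $Y_0$ is a smooth field with $\ip p{Y_0}\equiv0$, then
\[
G=c(\alpha)\ip pf\,Y_0\in\cF .
\]
\end{lemma}

\begin{proof}
Since $Y_0$ may be scaled, it suffices to follow $G$ itself. For $\lambda>0$ put $Y=g_p+\lambda Y_0$, so that $\ip pY=\alpha$ for every $\lambda$. Extend $Y$ smoothly to $\R^d$. Let $\phi_s$ be the flow of $N^{-1}\sin(N\ip py)\,Y(y)$. For fixed $\lambda$ and $|s|\le1$ we have $\phi_s(y)=y+O(1/N)$.

Fix $y\in\Sp$ and put $B=Y(y)p^\top$, so that $B^2=\alpha B$. The phase $\vartheta(s)=N\ip p{\phi_s(y)}$ and the inverse Jacobian $A(s)=D\phi_s(y)^{-1}$ satisfy
\[
\vartheta'=\alpha\sin\vartheta,\qquad A'=-(\cos\vartheta)AB,\qquad A(0)=I,
\]
up to errors $O(1/N)$ that are uniform in $y$. For the exact system, whatever the initial phase,
\[
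A''=\alpha(\sin^2\vartheta)AB+(\cos^2\vartheta)AB^2=\alpha AB .
\]
The even part of $A$ solves the same equation, with value $I$ and derivative $0$ at $s=0$. Its value at $s=1$ is $\sum_{i\ge0}(\alpha B)^i/(2i)!=I+c(\alpha)B$. Therefore
\begin{equation}\label{eq:jac}
\tfrac12\big(D\phi_1(y)^{-1}+D\phi_{-1}(y)^{-1}\big)=I+c(\alpha)B+O(1/N).
\end{equation}

Consider the following block: apply $\phi_1$, wait $\tau$, undo $\phi_1$, apply $\phi_{-1}$, wait $\tau$, undo $\phi_{-1}$. Lemma~\ref{lem:token} holds at every depth, so pulses can execute these four flows to any accuracy. By~\eqref{eq:jac}, a block at depth $t$ displaces each token by
\[
2\tau\big(f(t)+c(\alpha)\ip p{f(t)}Y+O(1/N)+o(1)\big),
\]
where $o(1)\to0$ as $\tau\to0$ for fixed $\lambda$ and $N$. This equals $2\tau\lambda(G+r)$ with
\[
|r|\le C\sup|f(t)-f(t_0)|+C/\lambda+C_\lambda/N+o(1).
\]
Throughout the block, tokens stay within $C_\lambda/N+o(1)$ of their starting points.

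Repeat the block $1/(2\tau\lambda)$ times, for a total duration $1/\lambda$. Choose $\zeta$ small, then $\lambda$ as large as desired, then $N$ large, then $\tau$ small. The Euler estimate shows that $G$ is free.
\end{proof}

\begin{lemma}[Density]\label{lem:context}
Every continuous tangent field on $\Sp\times\cP$ is a uniform limit of free fields.
\end{lemma}

\begin{proof}
Let $\cN$ consist of the regular fields $G$ with $aG\in\cF$ for all smooth $a(y)$. Let $\cM$ consist of the regular functions $u(y,\mu)$ with $uY\in\cF$ for all smooth tokenwise $Y$. Both are modules over $C^\infty(\Sp)$. By Lemma~\ref{lem:token}, $\cN$ contains the tokenwise fields and $\cM$ contains $C^\infty(\Sp)$.

\textbf{Step 1 ($\cM$ is an algebra).} Let $G,G'\in\cN$, and put $s_N=\sin(N\ip py)$ and $c_N=\cos(N\ip py)$. In the free field
\[
N^{-1}\big([ac_NG,s_NG']-[as_NG,c_NG']\big),
\]
all terms are $O(1/N)$ except those in which $s_N$ or $c_N$ is differentiated. Those add up to $a(\ip pGG'+\ip p{G'}G)$. Hence
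\begin{equation}\label{eq:prod}
\ip pG\,G'+\ip p{G'}\,G\in\cN .
\end{equation}
If $G'$ is tokenwise, the second term is already in $\cN$. So every component $\ip pG$ of a field $G\in\cN$ lies in $\cM$.

For $u,u'\in\cM$, apply~\eqref{eq:prod} to $ug_v$ and $u'g_v$, and take the component along $p$. This gives $uu'\ip p{g_v}^2\in\cM$. Summing over $p$ and $v$ in an orthonormal basis gives $(d-1)uu'\in\cM$.

The identity $[X,uY]=(D_Xu)Y+u[X,Y]$ shows in addition that $D_X\cM\subset\cM$ for tokenwise $X$.

\textbf{Step 2 ($\cM$ sees attention).} Let $p\in\Sp$, and let $\Omega$ be antisymmetric with $\Omega p=0$. By Lemma~\ref{lem:amp}, $c(\alpha)\ip pf\,\Omega y\in\cN$. Thus $c(\alpha)\ip pf|\Omega y|^2\in\cM$. The sum of $|\Omega y|^2$ over the coordinate rotations of $p^\perp$ is $(d-2)\alpha$. After subtracting the feedforward part, which depends only on $y$, we obtain
\[
u_p=(\cosh\alpha-1)\ip p{\fsa}\in\cM .
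\]

\textbf{Step 3 ($\cM$ separates points).} Smooth functions of $y$ separate pairs with different tokens. Suppose that all elements of $\cM$ agree at $(y,\mu)$ and $(y,\mu')$. For polynomial fields $X,X'$ let $\phi=e^{s'X'}e^{sX}$. The difference
\[
u_p(\phi y,\phi_\#\mu)-u_p(\phi y,\phi_\#\mu')
\]
is real-analytic in $(s,s')\in\R^2$. Its derivatives at the origin are differences of values of $D_X^iD_{X'}^{i'}u_p\in\cM$, so it vanishes identically. Since $p$ is arbitrary,
\begin{equation}\label{eq:same}
\fsa(\phi y,\phi_\#\mu)=\fsa(\phi y,\phi_\#\mu').
\end{equation}

Now fix $p\in\Sp$ with $\bar Up\ne0$. As $d\ge3$, there is a unit vector $v\perp p$ with $\pi_v\bar Up\ne0$. Take $b\in(-1,1)$ such that the hyperplane $\ip p\cdot=b$ misses $y$ and is null for both measures. Let $w$ and $w'$ be the masses that $\mu$ and $\mu'$ give to the cap $\{\ip p\cdot>b\}$.

Choose $X=(\ip p\cdot-b)g_p$ and $X'=g_v$. As $s\to\infty$, the first flow sends the cap to $p$ and the complementary open cap to $-p$. The second flow sends $\pm p$ to $v\cos\epsilon\pm p\sin\epsilon$, where $\epsilon\downarrow0$ as $s'\to\infty$. For the resulting two-point measure, every head has $\bar y_\ell=v+(2w-1)\epsilon p+O(\epsilon^2)$, and likewise for $w'$. By continuity, \eqref{eq:same} yields
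\[
2(w-w')\,\epsilon\,\pi_v\bar Up=O(\epsilon^2).
\]
Hence $w=w'$. So $\mu$ and $\mu'$ have the same one-dimensional marginals in a dense set of directions. Their characteristic functions agree, and $\mu=\mu'$.

\textbf{Step 4 (conclusion).} The space $\Sp\times\cP$ is compact. By the Stone--Weierstrass theorem, $\cM$ is dense in its continuous functions. Approximate the coefficients in $G=\sum_i\ip{e_i}Gg_{e_i}$ by elements of $\cM$.
\end{proof}

\subsection{Universal Emulation and Its Cost}

\begin{theorem}[Universal emulation]\label{thm:main}
Let Assumptions~\ref{ass:bal} and~\ref{ass:rank} hold. For every law $\kappa$ and every $\eta>0$ there are $C,N_0,k_0$ with the following property. For each $k\ge k_0$ there is a signal $z$, with at most $N_0$ constant pieces and $|z|\le C\log k$, such that~\eqref{eq:goal} holds for every prompt when $\Delta=0$.

If $\kappa$ does not depend on $\mu$, then for any $\delta\ge0$ the constants and the signal can be chosen so that~\eqref{eq:goal} holds for every prompt and every disturbance with $|\Delta_j|\le\delta$.
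\end{theorem}

\begin{proof}
Divide $[0,T]$ into steps $[t_i,t_{i+1}]$ of length $\tau<1$. By Lemma~\ref{lem:context}, there is a field $G_i$, free at $t_i$, that is uniformly within $\tau$ of $\kappa(t_i)$. At depth $t_i$ run a program of duration at most $\tau^2$ that $\tau^2$-follows $\tau G_i$, and then wait until $t_{i+1}$. If $\kappa$ does not depend on $\mu$, use Lemma~\ref{lem:token} instead. The program for $\tau G_i$ then has no waits and is unaffected by $\Delta$.

A step that starts at $\by$ stays within $O(\tau)$ of $\by$, and displaces token $j$ by
\[
\int_{t_i}^{t_{i+1}}\big((f+\kappa)(t,y_j,\mu_\by)+\pi_{y_j}\Delta_j(t)\big)dt+o(\tau).
\]
The error is uniform in $i$, $k$, $\by$ and $\Delta$. Its estimate uses the Lipschitz constant of $\kappa$ but not that of $G_i$. A step of~\eqref{eq:ideal} has the same expansion. By the discrete Gr\"onwall inequality, every point that the program visits at depth $t$ is within $o(1)$ of $\bx(t)$ as $\tau\to0$. Fix a small $\tau$ and apply Lemma~\ref{lem:real}, noting that $\bx$ is uniformly Lipschitz in $t$.
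\end{proof}

Taking $\kappa=\tilde f-f$ makes the frozen model track any other transformer drift $\tilde f$ on the same sphere. The symmetry required of a law is unavoidable, since~\eqref{eq:true} with an open-loop signal commutes with permutations of the prompt.

\begin{remark}
Weights with finitely many jumps, such as layerwise constant weights, are covered by concatenating signals, because~\eqref{eq:goal} is uniform in the initial state. Also, the size of $k$ matters only through $R$. If a large constant $b$ may be subtracted from the first token's logit, then $R=b+\log(k-1)$, and the same proof covers every $k\ge2$ with $|z|\le CR$.
\end{remark}

\begin{theorem}[Norm threshold]\label{thm:sharp}
Let $s\in(0,1)$.

(a) For arbitrary weights with $\beta=\max_{t,\ell}\|P_\ell(t)\|>0$, every measurable control with $|z|\le(1-s)(\log k)/\beta$ leaves all tokens within $O(k^{-s}\log k)$ of the unfiltered solution on $[0,T]$. This includes controls that depend on the prompt. If $|z|\le1$, the deviation is $O(1/k)$.

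(b) For $H=1$, $U_1=I$ and $P_1=\beta I$ with $\beta>0$, Theorem~\ref{thm:main} holds with $C=(1+s)/\beta$ for every $\kappa$, $\eta$ and $\delta$.
\end{theorem}

\begin{proof}
(a) By~\eqref{eq:theta}, $\theta_\ell\le e^{\beta|z|+\beta}/(k-1)$. The control term in~\eqref{eq:true} is therefore $O(k^{-s}\log k)$ in the first case and $O(1/k)$ in the second. Apply Gr\"onwall's inequality.

(b) Assumption~\ref{ass:bal} holds with $\Sigma=I$. Assumption~\ref{ass:rank} holds because symmetric matrices generate $\mathfrak{gl}(d,\R)$. Allow only densities $\rho$ supported in the ball of radius $(1+s)/\beta$, and use this ball as $E$ in Lemma~\ref{lem:real}.

Only Step 1 of Lemma~\ref{lem:token} needs a new proof. Each field~\eqref{eq:ridge} is now the spherical gradient $\nabla F$ of a polynomial. Let $\rho(\xi)=F(\xi/|\xi|)\chi(|\xi|)$, where $\chi\ge0$ is a bump supported in $(1/\beta,(1+s')/\beta)$ and $0<s'<s$. Then
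\[
X_{t,\rho}=\beta^{-1}\nabla\!\int(\beta\ip y\xi-1)_+\,\rho(\xi)\,d\xi=\nabla(K*F).
\]
Here $K\ge0$ is a zonal kernel supported where $\ip y\omega\ge1/(1+s')$, and we scale $\chi$ so that $K$ has mass one. Zonal convolution commutes with rotations, so $K*F\to F$ in $C^1$ as $s'\to0$. Hence $\nabla F\in\cF_0$.
\end{proof}

Part (a) limits every filter whose first token stays on the sphere. The unfiltered trajectory of a prompt made of equal tokens does not depend on $k$. If it leaves a closed safe set, no such filter can prevent this once $k$ is large.

\subsection{Main Safety Guarantee}

As in~\cite{singh}, let $h=\gamma-h_0$, where $h_0$ is a toxicity score and $\gamma$ its threshold. Let $h_c$ be a target clearance.

\begin{corollary}[Global robust margin]\label{cor:safe}
Let Assumptions~\ref{ass:bal} and~\ref{ass:rank} hold, let $h:\Sp\to\R$ be continuous, and let $\eta>0$ and $\delta\ge0$. For all large $k$ there is a signal of the form in Theorem~\ref{thm:main} such that, for every prompt and every disturbance with $|\Delta_j|\le\delta$:

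(i) for all $j\ge2$ and $t\in[0,T]$,
\[
h(y_j(t))\ge\min\{h(y_j(0)),h_c\}-\eta;
\]

(ii) if the unfiltered solution keeps all tokens in $\{h\ge h_c\}$, then $\by$ stays within $\eta$ of it on $[0,T]$.

If the weights and $\fff$ do not depend on $t$, periodic repetition of the signal gives (i) for all $t\ge0$.
\end{corollary}

\begin{proof}
Take a smooth $\tilde h$ with $|\tilde h-h|\le\eta/8$. By Sard's theorem it has regular values $a_1<\dots<a_M$ with gaps at most $\eta/4$, with $a_1<\min\tilde h$, and with $h_c-\eta/2<a_M<h_c-\eta/4$. Choose $\zeta\in(0,\eta/4)$ so that $a_M+\zeta\le h_c-\eta/4$ and no band $[a_i,a_i+\zeta]$ contains a critical value.

Let $\chi$ be a smooth cutoff equal to $1$ below $h_c-\eta/4$ and to $0$ above $h_c-\eta/8$. Put $\kappa=\lambda\chi(\tilde h)\nabla\tilde h$. For large $\lambda$, solutions of~\eqref{eq:ideal} satisfy $\frac d{dt}\tilde h(x_j)\ge\zeta/T$ in every band, whatever the context and disturbance. So an ideal token that starts with $\tilde h\ge a_i$ keeps this bound, and has $\tilde h\ge a_i+\zeta$ at depth $T$.

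Apply the second part of Theorem~\ref{thm:main}, with an error that is at most $\eta$ and changes $\tilde h$ by at most $\zeta$. The true token then has $\tilde h\ge a_i-\eta/4$ throughout, and $\tilde h\ge a_i$ at depth $T$. The latter bound allows the argument to be repeated. The largest $a_i\le\tilde h(y_j(0))$ is at least $\min\{h(y_j(0)),h_c\}-\eta/2$, which proves (i). Since $\kappa=0$ on $\{h\ge h_c\}$, (ii) follows as well.
\end{proof}

In particular, if $\eps+\eta\le h_c$, every token that starts with $h\ge\eps+\eta$ keeps the margin $h\ge\eps$. Critical points of the classifier and initial velocities play no role. Bounded errors in the drift are covered by (i), since along a trajectory they are disturbances.

\textbf{Relation to the BLF filter.}
The minimum-norm correction can also be compiled. Suppose $h$ is $C^2$ with no critical point in $\{\eps\le h\le h_c\}$. Let $w\in C^1(\eps,\infty)$ be the required rate of~\cite{singh}, which is positive below $h_c$ and negative above it. For $\eps'\in(\eps,h_c)$, take a smooth $\chi$ that equals $1$ on $[\eps',\infty)$ and vanishes near $(-\infty,\eps]$. Then
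\[
\kappa=\chi(h)\,\big(w(h)-\ip{\nabla h}f\big)_+\,\nabla h/|\nabla h|^2
\]
is a law, because its numerator vanishes near every critical point. With $\Delta=0$, ideal tokens that start in $\{h\ge\eps'\}$ satisfy $\dot h\ge w(h)$, which is the BLF decay condition. Theorem~\ref{thm:main} reproduces these trajectories within $\eta$ without measuring the state.

\section{Architectures That Satisfy the Conditions}

In the usual architecture $d=Hr$, $P_\ell=K_\ell^\top Q_\ell$ and $U_\ell=O_\ell V_\ell$, where $Q_\ell$, $K_\ell$, $V_\ell$ and $O_\ell^\top$ are $r\times d$. We assume $r\ge2$. Grouped-query attention~\cite{gqa} shares $(K_\ell,V_\ell)$ within groups of heads. Balance holds as soon as $V_\ell\Sigma K_\ell^\top=0$ for all $\ell$.

For $J\subset\{1,\dots,H\}$, let $\Gamma_J$ be the determinant of the matrix whose $\ell$th block row is $V_\ell$ if $\ell\in J$ and $K_\ell$ otherwise.

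\begin{proposition}\label{prop:arch}
Consider one layer of weights.

(a) For grouped-query attention with at most $H/2$ groups, Assumptions~\ref{ass:bal} and~\ref{ass:rank} hold for almost all weights.

(b) Without sharing and with $H\ge3$, they hold for almost all weights such that the signs $s_J=\operatorname{sign}(\Gamma_J\Gamma_{J\cup\{1\}})$, $J\subset\{2,\dots,H\}$, are not all equal. For i.i.d.\ centered Gaussian entries, they hold with probability at least $1-2^{1-H}-2/\sqrt d$.
\end{proposition}

\begin{proof}
\textbf{Step 1 (rank).} Assumption~\ref{ass:rank} is Zariski open, and its nonvanishing requirements are generic. So one example of the Lie condition suffices. In (a), let the key and value rows of all groups be distinct coordinate vectors. In (b), let the $K_\ell$ be the block rows of $I$, and let $V_\ell=K_{\ell+1}$ cyclically. In both cases, for any $B\in\R^{r\times r}$ there is a symmetric $S$ with $V_\ell SK_\ell^\top=B$ for all $\ell$. The generators thus include $O(I_H\otimes B)Q$, where $O$ and $Q$ are the assembled $d\times d$ matrices.

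Fix a nonscalar $B$. For generic $\Theta$, the matrix $B'=\Theta(I_H\otimes B)\Theta^{-1}$ has no zero off-diagonal entry. Take $Q=\Theta^{-1}$ and $O=\Lambda\Theta$ with $\Lambda=\operatorname{diag}(2,4,\dots,2^d)$. Then $\Lambda$ and $\Lambda B'$ are generators. The numbers $2^i-2^j$, $i\ne j$, are distinct and nonzero, so polynomials in $\operatorname{ad}\Lambda$ isolate every off-diagonal matrix unit. These generate $\mathfrak{sl}(d,\R)$.

\textbf{Step 2 (balance in (a)).} The groups have at most $d$ key and value rows in total, and generically these are independent. Choose $\Sigma$ so that they are orthonormal for the form $u\Sigma v^\top$.

\textbf{Step 3 (balance in (b)).} Stack the blocks into $K$ and $V$, and put $A=VK^{-1}$. We seek $\Sigma'=K\Sigma K^\top\succ0$ such that $A\Sigma'$ has zero diagonal blocks. Suppose there is none. Separating this subspace from the open positive definite cone gives a block diagonal $D\ne0$ with
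\[
X=DA+A^\top D^\top\succeq0 .
\]
If $D^\top x=0$, then $x^\top Xx=0$, so $Xx=0$ and $DAx=0$. Thus $A$ maps $\ker D^\top$ into $\ker D$. Both kernels are sums of subspaces of the blocks, with the same dimensions $m_\ell$. Put $m=\sum_\ell m_\ell<d$.

Suppose $m>0$. For a fixed pair of such subspaces, the inclusion has codimension $m(d-m)$ in $A$. The pairs form a manifold of dimension
\[
2\sum_\ell m_\ell(r-m_\ell)\le\frac2H\,m(d-m)<m(d-m).
\]
Outside a null set of weights, therefore, $D$ is invertible.

Each principal block submatrix $D_JA_J$ of $DA$ has positive semidefinite symmetric part, and hence nonnegative determinant. Generically $\det A_J=\Gamma_J/\Gamma_\emptyset\ne0$. It follows that $s_J=\operatorname{sign}\det D_{\{1\}}$ for all $J$, contrary to the hypothesis.

\textbf{Step 4 (probability).} Let $v$ be the first row of $V_1$, and let $n_J$ be a unit normal to the other $d-1$ rows in $\Gamma_{J\cup\{1\}}$. Then $s_J=\pm\operatorname{sign}\ip v{n_J}$, with a sign that does not depend on $v$. Hence
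\[
|\mathbb E_v\,s_Js_{J'}|=\tfrac2\pi|\arcsin\ip{n_J}{n_{J'}}|\le|\ip{n_J}{n_{J'}}| .
\]
Suppose $J$ and $J'$ differ in $b\ge1$ places. Given their common rows, the two normals span independent uniform lines in a space of dimension $rb+1$. So
\[
\mathbb E\ip{n_J}{n_{J'}}^2=\frac1{rb+1}\le\frac2{r(b+1)}.
\]
For uniform $J$ and $J'$, the number $b$ is binomial with parameters $H-1$ and $1/2$, and $\mathbb E(b+1)^{-1}\le2/H$. By Cauchy--Schwarz, the average of the $s_J$ has second moment at most $2^{1-H}+2/\sqrt{rH}$. This bounds the probability that all the signs agree.
\end{proof}

Balance is a real restriction. An invertible head must have $U_\ell^{-1}P_\ell^{-1}$ symmetric and definite, so generic full-rank heads are not covered. The next result shows that the rank condition alone is not enough.

\begin{proposition}[Necessity in the symmetric case]\label{prop:horizon}
Let $H=1$ and $U_1=I$, and let $P_1=P$ be constant, symmetric and invertible. Then Assumption~\ref{ass:rank} holds. The conclusion of Theorem~\ref{thm:main} holds for every $\fff$ if and only if Assumption~\ref{ass:bal} holds, that is, if and only if $P$ is definite.
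\end{proposition}

\begin{proof}
We have $[vv^\top P,uu^\top P]=\ip v{Pu}(vu^\top-uv^\top)P$. So the matrices $SP$ and their brackets span $\mathfrak{gl}(d,\R)$. The equation $\Sigma P=cI$ has a solution $\Sigma\succ0$ exactly when $P$ is definite, and then Theorem~\ref{thm:main} applies.

Let $P$ be indefinite. Take $\fff=\lambda\pi_yPy$ and $\Delta=0$, and put $q=\ip{Py}y$ for a token $y$. For any $k\ge2$ and any bounded measurable $z$,
\[
\tfrac12\dot q=\theta_1\ip{Py}z+(1-\theta_1)\ip{Py}{\bar y_1}+\lambda|Py|^2+O(|q|).
\]
Since $\theta_1\le e^{\ip{Py}z+\|P\|}$, the first term is at least $-e^{\|P\|}$. The second is at least $-\|P\|$. For a large $\lambda$ that depends only on $P$, we get $\dot q\ge-C_z|q|$. So no control moves a token from $\{q>0\}$ into $\{q<0\}$. The law $\kappa=\Omega y-f$ does so for a suitable antisymmetric $\Omega$, and hence cannot be emulated to arbitrary accuracy.
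\end{proof}

\section{Conclusion}

In the continuous-depth model with full attention and long contexts, the power of the first token is governed by its norm. A normalized token has vanishing influence. Under the balance and rank conditions, a token of norm $O(\log k)$ can approximate any Lipschitz mean-field feedback law without observing the prompt. It can therefore enforce a global, robust safety margin for any continuous classifier.

The proof gives no useful bound on the context length or the number of switches that it needs, and it makes no claim about deployed models. Quantitative bounds, causal masks, and an exact condition on general multi-head weights remain open.

\end{document}
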